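\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\Pro}{\mathbb P}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\def\dint{\textup{d}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}

\begin{document}

\title[Reversing the AGM Inequality for every vector]{Reversing the Arithmetic-Geometric Mean Inequality\\ for every vector}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The inequality between the geometric and the quadratic mean can be reversed for most vectors in $\R^n$ with any constant $\theta<\theta_2=0.529\ldots$. We ask how many independent Haar-distributed orthonormal bases are needed before \emph{every} vector satisfies the reverse inequality in one of them. No $n-1$ bases suffice. For fixed $\theta\in(0,\theta_2)$ and $n\to\infty$, we show that the answer is $n+(1+o(1))\log n/\log(\theta_2/\theta)$ with high probability. For fixed $\theta\in(\theta_2,1)$ it is exponentially large, and we determine it up to a factor $1+o(1)$, finding a second transition at $\theta=0.749\ldots$. For the $p$-generalized mean and constants below the typical ratio, we find the asymptotics of the excess over $n$. It has order $\log n$ for $1\le p\le2$ and $n^{1-2/p}$ for $2<p<\infty$.
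\end{abstract}

\maketitle

\section{Introduction and Main Results}

Let $p\in[1,\infty)$ and $x\in\R^n\setminus\{0\}$. The $p$-generalized arithmetic-geometric mean ($p$-AGM) inequality is the assertion that
$$
\cR_p(x):=\frac{\big(\prod_{i=1}^n|x_i|\big)^{1/n}}{M_p(x)}\le 1,\qquad\text{where}\qquad M_p(x):=\Big(\frac1n\sum_{i=1}^n|x_i|^p\Big)^{1/p}.
$$
Gluskin and Milman \cite{GM} discovered that $\cR_2$ is bounded below by an absolute constant outside an exponentially small part of the Euclidean sphere. Aldaz \cite{Aldaz} showed that $\cR_2$ concentrates at $e^m$, where
$$
m:=\E\log|g|=-\tfrac12(\gamma+\log2),
$$
$g$ is a standard Gaussian variable and $\gamma$ is Euler's constant. For random points of $\ell_p^n$-balls and -spheres, Kabluchko, Prochno and Vysotsky \cite{KPV} obtained a central limit theorem and a large deviation principle for $\cR_p$. Kaufmann and Th\"ale \cite{KT} refined the latter to sharp large deviation asymptotics for the cone measure and its radial mixtures.

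These results concern most vectors in one basis. The aim of this paper is to treat all vectors, at the price of allowing several bases. Let $U_1,U_2,\ldots$ be independent Haar-distributed orthogonal $n\times n$ matrices, whose rows we regard as orthonormal bases. For $\theta\in(0,1)$ put
$$
N_{n,p}(\theta):=\inf\Big\{N\in\N:\ \max_{j\le N}\cR_p(U_jx)>\theta\ \text{ for all }x\in\R^n\setminus\{0\}\Big\}.
$$
However $n-1$ bases are chosen, some $x\neq0$ is orthogonal to one vector from each, and then all $n-1$ geometric means vanish. Hence $N_{n,p}(\theta)\ge n$.

To state the results, let $P_n(\theta)$ be the probability that $\cR_2>\theta$ at a uniform point of the Euclidean sphere. With $\psi=\Gamma'/\Gamma$, let $G=G(\theta)>0$ be the unique solution (see \cite{KPV}) of
$$
\psi(G)-\log G=2\log\theta .
$$
It increases with $\theta$, and $G(e^m)=1/2$, $G(e^{-\gamma/2})=1$. ``With high probability'' means with probability tending to $1$ as $n\to\infty$.

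\begin{thm}\label{thm:main}
\begin{enumerate}
\item[i)] Fix $\theta\in(0,e^m)$. There is a constant $C=C(\theta)$ such that, with high probability,
$$
-C\ \le\ N_{n,2}(\theta)-n-\frac{\log n}{m-\log\theta}\ \le\ C\sqrt{\log n\,\log\log n}.
$$
\item[ii)] Fix $\theta\in(e^m,1)$. Then, in probability as $n\to\infty$,
$$
\frac{N_{n,2}(\theta)\,P_n(\theta)}{n\log n}\longrightarrow\frac1{2\min\{G(\theta),1\}}.
$$
\end{enumerate}
\end{thm}

By part i), random bases come within $O(\log n)$ of the best possible choice when $\theta<e^m$. In part ii), inserting the sharp asymptotics of $P_n(\theta)$ from Proposition \ref{prop:sld} gives, in probability,
$$
N_{n,2}(\theta)=\frac{(2G-1)\sqrt{\pi\,(G\psi'(G)-1)}}{4G\min\{G,1\}}\;n^{3/2}\log n\;e^{n\mathcal I_2(\theta)}\,(1+o(1)),
$$
where $\mathcal I_2$ is the rate function of \cite{KPV,KT}. The constant has a corner at $\theta=e^{-\gamma/2}$, although both the rate and the prefactor of $P_n(\theta)$ are analytic there.

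Part i) follows from an estimate for the best constant available with $n-1+k$ bases,
$$
\Theta_{n,k}:=\min_{x\ne0}\ \max_{j\le n-1+k}\cR_2(U_jx).
$$

\begin{thm}\label{thm:const}
There is an absolute constant $C$ such that for any sequence of integers $k=k(n)$ with $1\le k\le(\log n)^2$, with high probability,
$$
\log n-2\ \le\ k\,(m-\log\Theta_{n,k})\ \le\ \log n+C\big(\log\log n+\sqrt{k\log\log n}\big).
$$
For large $n$, the upper bound fails with probability at most $e^{-n}$.
\end{thm}

In particular, $\Theta_{n,k}=n^{-1/k+o(1)}$ for fixed $k$. For general $p$, the typical value of $\cR_p$ on the Euclidean sphere is $\theta_p:=e^m/\mu_p$, where $\mu_p:=(\E|g|^p)^{1/p}$. Below this value the excess over $n$ behaves as follows.

\begin{thm}\label{thm:p}
Fix $p\in[1,\infty)$ and $\theta\in(0,\theta_p)$. Then, in probability as $n\to\infty$,
\begin{enumerate}
\item[i)] $\displaystyle\frac{N_{n,p}(\theta)-n}{\log n}\longrightarrow\frac1{\log(\theta_p/\theta)}$ \ if $p\le2$,
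\vspace{0.2cm}
\item[ii)] $\displaystyle\frac{N_{n,p}(\theta)-n}{n^{1-2/p}}\longrightarrow\big((e^m/\theta)^p-\mu_p^p\big)^{-2/p}$ \ if $p>2$.
\end{enumerate}
\end{thm}

We do not treat the critical value $\theta=\theta_p$, nor $\theta>\theta_p$ when $p\ne2$.

To our knowledge, $N_{n,p}(\theta)$ has not been studied before, but three lines of work are close to it. Litvak, Milman and Schechtman \cite{LMS} estimated how many rotations of a norm are needed for their maximum to be equivalent to a Euclidean norm. The scale $n^{1-2/p}$ is familiar from that theory, which does not cover functions with zeros, such as the geometric mean. Next, Theorem \ref{thm:main} is a statement on covering the sphere by random rotations of the set $\{\cR_2>\theta\}$. Covering densities of order $n\log n$ go back to Rogers \cite{Rogers}, and Dumer \cite{Dumer} obtained $(\frac12+o(1))n\log n$ for caps. Bukh, Gao, Liu, Pikhurko and Sun \cite{BGLPS} showed that for random translates in a torus the threshold constant is $1/2$ for balls and $1$ for cubes. In Theorem \ref{thm:main} ii) every constant in $[1/2,1)$ occurs. Our proof of this part takes the two nets from \cite{Dumer,BGLPS} and the second moment scheme from \cite{BGLPS}; the new ingredient is the correlation length of $\{\cR_2>\theta\}$. Finally, the case $k=1$ of Theorem \ref{thm:const} is related to the least singular value among square submatrices of a Gaussian matrix, whose exponential scale was found by Shmalo \cite{Shmalo} using first and second moments.

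In Section \ref{sec:rep} we collect consequences of the Gaussian representation of the uniform distribution on the sphere. Section \ref{sec:dens} derives from a density approximation a tail bound that is uniform in the level. Section \ref{sec:two} contains estimates for pairs of points, and the theorems are proved in Section \ref{sec:proof}.

\section{Probabilistic Representation}\label{sec:rep}

Throughout, $n$ is sufficiently large. The constants $c,C>0$ may change from line to line and may depend on fixed parameters such as $\theta,p,\eps$, but not on $n$ or $k$. We write $|\cdot|$ for the Euclidean norm and work on $S_n:=\{x\in\R^n:|x|=\sqrt n\}$ with its uniform distribution $\sigma$. There $\cR_2=e^{F/n}$, where
$$
F(y):=\sum_i\log|y_i|.
$$
For $\eta\in(0,1)$ we split $F=F_\eta-D_\eta$, with
$$
F_\eta(y):=\sum_i\log\max\{|y_i|,\eta\},\qquad D_\eta(y):=\sum_i\log\max\{\eta/|y_i|,1\}.
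$$
If $X$ is a standard Gaussian vector in $\R^n$, then $Y:=\sqrt n\,X/|X|$ has distribution $\sigma$ and is independent of $|X|$.

\begin{lemma}\label{lem:mgf}
For fixed $p\ge1$ and $\eps>0$, and for all $\eta\in(0,1)$,
\begin{align}
\E e^{\lambda(F(Y)-nm)}&\le Ce^{C\lambda^2n}\qquad(|\lambda|\le1/2),\label{eq:mgfF}\\
\E e^{\lambda D_\eta(Y)}&\le Ce^{n\eta/(1-\lambda)}\qquad(0<\lambda<1),\label{eq:mgfD}\\
\Pro\big(F(Y)>nm+n^{2/3}\ \text{ or }\ M_p(Y)^p<(1-\eps)\mu_p^p\big)&\le Ce^{-cn^{1/3}}.\label{eq:typ}
\end{align}
\end{lemma}

\begin{proof}
Both $\Pro(|X|\le\sqrt n)$ and $\Pro(|X|\ge\sqrt n)$ are at least $c$. Hence $\E h(Y)\le C\,\E h(X)$ whenever $h\ge0$ is non-increasing along all rays from the origin, or non-decreasing along all of them. Now \eqref{eq:mgfF} follows from $\E|g|^\lambda\le e^{\lambda m+C\lambda^2}$, and \eqref{eq:mgfD} from $\E\max\{\eta/|g|,1\}^\lambda\le1+\eta/(1-\lambda)$. For \eqref{eq:typ}, use \eqref{eq:mgfF} with $\lambda=cn^{-1/3}$, and Chernoff's bound for the lower tail of $\sum_i|X_i|^p$.
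\end{proof}

We can write $Y=(Y_1,\kappa\widetilde Y)$, where $\kappa^2=(n-Y_1^2)/(n-1)$ and $\widetilde Y$ is uniform on $S_{n-1}$ and independent of $Y_1$. Since $(n-1)\log\kappa\le1/2$,
\begin{equation}\label{eq:split}
F(Y)\le\log|Y_1|+\tfrac12+F(\widetilde Y).
\end{equation}
Applying \eqref{eq:typ} to $\widetilde Y$, with $\eps/2$ in place of $\eps$, gives the following.

\begin{lemma}\label{lem:cond}
Fix $p\ge1$, $\eps>0$ and a sequence $t_n=o(\sqrt n)$. Uniformly in $0<|t|\le t_n$, the conditional probability given $Y_1=t$ that
$$
F(Y)\le nm+\log|t|+2n^{2/3}\qquad\text{and}\qquad M_p(Y)^p\ge|t|^p/n+(1-\eps)\mu_p^p
$$
is at least $1-Ce^{-cn^{1/3}}$.
\end{lemma}

Recall that for $0<\rho\le1$ the sphere $S_n$ has a $\rho\sqrt n$-net of at most $(3/\rho)^n$ points. Let $\Phi$ be the angle between $Y$ and a fixed point. The density of $\sin\Phi$ is proportional to $r^{n-2}(1-r^2)^{-1/2}$, so that
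\begin{equation}\label{eq:cap}
r^{n-1}/(2n)\le\Pro(\sin\Phi\le r)\le r^{n-1},\qquad0\le r\le1.
\end{equation}

\begin{lemma}\label{lem:perturb}
Let $x\in S_n$ and $0<\rho\le1$, and let $\mathcal U$ be a set of at most $2n^2$ unit vectors. Then
$$
\sigma\big\{x':\ |\langle x',u\rangle|\le|\langle x,u\rangle|+\rho\ \text{ for all }u\in\mathcal U\big\}\ge(\rho/\log n)^{n-1}.
$$
\end{lemma}

\begin{proof}
A uniform point is $x'=x\cos\Phi+z\sin\Phi$, where $z$ is uniform on $S_n\cap x^\perp$ and independent of $\Phi$. With probability at least $1/2$ we have $\max_{u\in\mathcal U}|\langle z,u\rangle|\le C\sqrt{\log n}$. Apply \eqref{eq:cap} with $r=\rho/(C\sqrt{\log n})$.
\end{proof}

\section{Density Approximation}\label{sec:dens}

For fixed $\theta\in(e^m,1)$ we abbreviate
$$
s:=2G-1>0,\qquad\beta:=\min\{1+s,2\},\qquad A:=\{y\in S_n:F(y)>n\log\theta\},
$$
and $P_n:=P_n(\theta)=\sigma(A)$. Let $K(a):=\log\Gamma(a)-a\log a+a$. Then $K'(G)=2\log\theta$, and the rate function of \cite{KPV,KT} is
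$$
\mathcal I_2(\theta)=s\log\theta-K(G)+K(1/2).
$$
Part i) below is a sharp large deviation estimate of the kind given in \cite{KT}. We also need the uniform bound in part ii), and therefore derive both, including the prefactor, directly by the classical saddle point method (see \cite{Jensen}).

\begin{proposition}\label{prop:sld}
Fix $\theta\in(e^m,1)$.
\begin{enumerate}
\item[i)] $\displaystyle P_n=\frac{2G}{(2G-1)\sqrt{\pi n\,(G\psi'(G)-1)}}\,e^{-n\mathcal I_2(\theta)}(1+o(1))$.
\item[ii)] The ratio $\Pro(F(Y)>n\log\theta+u)/P_n$ tends to $e^{-su}$ for fixed $u\in\R$, and it is at most $Ce^{-su}$ for all $u\in\R$.
\item[iii)] For fixed $b\in(0,1+s)$ we have $\E\big[|Y_1|^{-b}\,\big|\,Y\in A\big]\le C$.
\end{enumerate}
\end{proposition}

\begin{proof}
By Binet's formula, $K(a)=\frac12\log(2\pi/a)+J(a)$ for $\operatorname{Re}a>0$, where $J$ is the Laplace transform of a positive function and $|J(a)|\le J(\operatorname{Re}a)\le1/(12\operatorname{Re}a)$. The vector $(Y_i^2/n)_{i\le n}$ has the Dirichlet distribution with all parameters $1/2$. Thus, with $a=(1+z)/2$ and uniformly on the line $\operatorname{Re}z=s$,
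$$
\E e^{zF(Y)}=n^{nz/2}\,\frac{\Gamma(n/2)\,\Gamma(a)^n}{\Gamma(na)\,\Gamma(1/2)^n}=\sqrt{2a}\;e^{n(K(a)-K(1/2))}\,(1+O(1/n)).
$$
Under the probability measure proportional to $e^{sF}\dint\sigma$, the characteristic function of $F-n\log\theta$ is therefore
$$
\chi_n(u)=\Big(1+\frac{iu}{2G}\Big)^{1/2}\exp\Big(n\Big[K\Big(G+\frac{iu}2\Big)-K(G)-\frac{iu}2K'(G)\Big]\Big)(1+O(1/n)).
$$
Hence $\chi_n(u/\sqrt n)\to e^{-\varsigma^2u^2/2}$, where $\varsigma^2=K''(G)/4=(\psi'(G)-1/G)/4>0$. By Binet's formula and Bernoulli's inequality,
$$
|\chi_n(u/\sqrt n)|\le C\Big(1+\frac{u^2}{4G^2n}\Big)^{-(n-1)/4}\le\frac C{1+u^2}.
$$
Fourier inversion and dominated convergence show that the corresponding density $h_n$ satisfies $\sup h_n\le C/\sqrt n$ and $\sqrt n\,h_n(w)\to(2\pi\varsigma^2)^{-1/2}$ for each $w$. Parts i) and ii) now follow from
$$
\Pro(F(Y)>n\log\theta+u)=\theta^{-ns}\,\E e^{sF(Y)}\int_u^\infty e^{-sw}h_n(w)\,\dint w,
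$$
since $\theta^{-ns}\,\E e^{sF(Y)}=\sqrt{2G}\,e^{-n\mathcal I_2(\theta)}(1+o(1))$.

By \eqref{eq:split} and part ii) in dimension $n-1$,
$$
\Pro(Y\in A\mid Y_1)\le C|Y_1|^sP_{n-1}\le C|Y_1|^sP_n.
$$
This gives iii), because $\E|Y_1|^{s-b}$ is bounded in $n$ when $s-b>-1$.
\end{proof}

\section{Two-Point Estimates}\label{sec:two}

For a Borel set $B\subset S_n$ and $x,x'\in S_n$ at angle $\phi$, let
$$
\sigma_\phi(B):=\Pro(U_1x\in B,\ U_1x'\in B).
$$
The pair $(U_1x,U_1x')$ is distributed as $(y,y')$, where
\begin{equation}\label{eq:pair}
y'=y\cos\phi+z\sin\phi,
\end{equation}
$y$ is uniform on $S_n$ and, given $y$, the point $z$ is uniform on $S_n\cap y^\perp$. The inequality $\Pro(V>0)\ge(\E V)^2/\E V^2$ for $V=\sigma\big(\bigcap_{j\le N}U_j^{-1}B\big)$ reads
\begin{equation}\label{eq:second}
\Pro\big(\text{some $x\in S_n$ has $U_jx\in B$ for all }j\le N\big)\ge\frac{\sigma(B)^{2N}}{\E[\sigma_\Phi(B)^N]}.
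\end{equation}

We first consider a thin neighbourhood of the coordinate hyperplanes. One coordinate of a uniform unit vector in $\R^n$ has density $c_n(1-t^2)^{(n-3)/2}$, where
$$
c_n=\frac{\Gamma(n/2)}{\sqrt\pi\,\Gamma((n-1)/2)}=\sqrt{\frac n{2\pi}}\Big(1-\frac3{4n}+O(n^{-2})\Big).
$$
The joint density of two coordinates is at most $c_nc_{n-1}\le c_n^2$.

\begin{lemma}\label{lem:slab}
Let $0<q\le n^{-2}$, $t:=q/(2nc_n)$ and $B:=\{y\in S_n:\min_i|y_i|\le t\sqrt n\}$. Then $q(1-Cn^{-2})\le\sigma(B)\le q$ and, for $0<\phi<\pi$,
$$
\sigma_\phi(B)\le q^2\Big(1+\frac C{n^2}+\frac1n\Big(\frac1{\sin\phi}-1\Big)\Big).
$$
\end{lemma}

\begin{proof}
Bonferroni's inequalities give $q(1-nt^2)-q^2\le\sigma(B)\le q$. Let $e,e'$ be unit vectors at angle $\phi$, let $u_1,\ldots,u_n$ be the rows of $U_1$, and put
$$
\pi_{il}:=\Pro(|\langle u_i,e\rangle|\le t,\ |\langle u_l,e'\rangle|\le t).
$$
Then $\sigma_\phi(B)\le n\pi_{11}+n(n-1)\pi_{12}$. The first event concerns a parallelogram of area $4t^2/\sin\phi$, so $\pi_{11}\le q^2/(n^2\sin\phi)$.

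Given $u_1$, the probability that $|\langle u_2,e'\rangle|\le t$ is at most $2tc_{n-1}(1-\langle u_1,e'\rangle^2)^{-1/2}$. The quantity $1-\langle u_1,e'\rangle^2$ is at least the squared length of the projection of $u_1$ onto $\{e,e'\}^\perp$. This equals $(1-\langle u_1,e\rangle^2)(1-\xi^2)$, where $\xi$ is a coordinate of a uniform unit vector in $\R^{n-1}$, independent of $\langle u_1,e\rangle$. As $\E(1-\xi^2)^{-1/2}=c_{n-1}/c_{n-2}$, we obtain
$$
\pi_{12}\le\frac{4t^2c_nc_{n-1}^2}{c_{n-2}\sqrt{1-t^2}}=\frac{q^2}{n^2}\,(1+O(n^{-2})).
$$
Adding the two contributions proves the claim.
\end{proof}

The next two lemmas show that the set $A$ from Section \ref{sec:dens} has angular correlation length $n^{-1/\beta+o(1)}$. For $s<1$ the smallest coordinates determine this length, which causes the transition at $e^{-\gamma/2}$.

\begin{lemma}\label{lem:far}
For all $\phi\in(0,\pi)$ we have $\sigma_\phi(A)\le P_n\,n^C\exp(-cn\sin^\beta\phi)$.
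\end{lemma}

\begin{proof}
Since $A=-A$, we may assume $\phi\le\pi/2$. Let $X,Z$ be independent standard Gaussian vectors and $X':=X\cos\phi+Z\sin\phi$. Write
$$
X=R_1y/\sqrt n,\qquad Z=(\zeta y+R_2z)/\sqrt n,
$$
with $(y,z)$ as in \eqref{eq:pair}. Here $R_1,R_2,\zeta$ and $(y,z)$ are independent, $\zeta$ is standard Gaussian, and $R_1,R_2$ are chi-distributed with $n$ and $n-1$ degrees of freedom. Let $h:=n^{-\max\{1,2/s\}}$. The event
$$
E:=\{|R_1-\sqrt n|,\ |R_2-\sqrt n|,\ |\zeta|\le h/3\}
$$
has probability at least $ch^3$, and on it $|X-y|\le h$ and $|X'-y'|\le h$.

Put $f_h(t):=(|t|+h)^{s/2}e^{-st^2/4}$. On $E\cap\{y,y'\in A\}$ we have $\prod_if_h(X_i)f_h(X_i')\ge c\,\theta^{ns}e^{-sn/2}$. Taking expectations,
\begin{equation}\label{eq:transfer}
\sigma_\phi(A)\le Ch^{-3}\,\theta^{-ns}e^{sn/2}\,\big(\E f_h(X_1)f_h(X_1')\big)^n.
\end{equation}
The function $f_0$ is bounded and $\sup|f_h-f_0|\le Ch^{\min\{s/2,1\}}=C/n$. Hence
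$$
\E f_h(X_1)f_h(X_1')\le\E f_0(g)^2-d+C/n,\qquad d:=\tfrac12\E\big(f_0(X_1)-f_0(X_1')\big)^2.
$$

We claim that $d\ge cr^\beta$, where $r:=\sin\phi$. Expanding $f_0$ in Hermite polynomials gives $d\ge(1-\cos\phi)\operatorname{Var}f_0(g)\ge cr^2$. Next, for a small constant $\eps_0>0$, the event $\{|X_1|\le\eps_0r,\ 1\le Z_1\le2\}$ has probability at least $c\eps_0r$. On it $f_0(X_1)\le(\eps_0r)^{s/2}$, while $r/2\le X_1'\le3$ gives $f_0(X_1')\ge e^{-9s/4}(r/2)^{s/2}$. Thus also $d\ge cr^{1+s}$, and the claim follows.

Finally, $\E f_0(g)^2=\Gamma(G)G^{-G}/\sqrt{2\pi}=e^{K(G)-K(1/2)-s/2}$. So the right-hand side of \eqref{eq:transfer} is at most $Ch^{-3}e^{-n\mathcal I_2(\theta)}e^{-cnr^\beta}$, and Proposition \ref{prop:sld} i) completes the proof.
\end{proof}

Let $A^-$ be the set of $y\in S_n$ such that all points of $S_n$ within distance $1/n$ of $y$ belong to $A$.

\begin{lemma}\label{lem:near}
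Fix $b\in(1,\beta)$. Uniformly over $x,x'\in S_n$ at angle $\phi\le n^{-1/b}$,
$$
\Pro(U_1x\in A,\ U_1x'\notin A^-)=o(P_n).
$$
\end{lemma}

\begin{proof}
We use \eqref{eq:pair} and condition on $y\in A$. By Proposition \ref{prop:sld} ii), the overshoot $F(y)-n\log\theta$ converges in distribution to an exponential variable. A perturbation that changes $F$ by $o(1)$ in probability therefore leaves $A$ with probability $o(1)$.

Let $v:=(\sum_iy_i^{-2})^{1/2}$ and fix $b'\in(b,\beta)$. As $b'<2$, Proposition \ref{prop:sld} iii) gives $\E v^{b'}\le\sum_i\E|y_i|^{-b'}\le Cn$. Hence $n^{-1/b}v\to0$ in probability. Every $w$ with $|w-y|\le1/n$ satisfies $\sum_i|w_i/y_i-1|\le v/n$, so $F(w)-F(y)\to0$ in probability, uniformly in $w$. This shows $\sigma(A\setminus A^-)=o(P_n)$.

Next, with $\xi_i:=(z_i/y_i)\tan\phi$,
$$
F(y')-F(y)=n\log\cos\phi+\sum_i\log|1+\xi_i|.
$$
The first term tends to $0$ since $b<2$. Given $y$, the vector $z$ is centred with covariance at most twice the identity. So the conditional expectations of $(\sum_i\xi_i)^2$ and $\sum_i\xi_i^2$ are at most $2v^2\tan^2\phi$, and both quantities tend to $0$ in probability. As $|\log(1+\xi)-\xi|\le\xi^2$ for $|\xi|\le1/2$, so does $F(y')-F(y)$. Thus $\Pro(U_1x\in A,\ U_1x'\notin A)=o(P_n)$, and it remains to add $\sigma(A\setminus A^-)$.
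\end{proof}

\section{Proof of Main Results}\label{sec:proof}

\begin{proof}[Proof of Theorem \ref{thm:const}]
Let $N:=n-1+k$.

\emph{Lower bound.} Take $B$ as in Lemma \ref{lem:slab} with $q:=(4/n)^{(n-1)/k}$. With Theorem \ref{thm:p} in mind, fix any $p\ge1$ and $\eps>0$, and put
\begin{equation}\label{eq:Bprime}
B':=\big\{y\in B:\ F(y)\le nm+\log q+2n^{2/3},\ \ M_p(y)^p\ge(1-\eps)\mu_p^p\big\}.
\end{equation}
Since $t\sqrt n\le q$, Lemma \ref{lem:cond} and a union bound over the small coordinate give $\sigma(B\setminus B')\le Cqe^{-cn^{1/3}}$. Hence $\sigma(B')^N=q^N(1+o(1))$. With $R:=\sin\Phi$, Lemma \ref{lem:slab} yields
$$
q^{-2}\sigma_\Phi(B')\le w:=\min\Big\{\frac1q,\ 1+\frac C{n^2}+\frac{1/R-1}n\Big\}.
$$
We show that $\E w^N\le1+o(1)$. On $\{R>1/2\}$ we have $w^N\le\exp(2C/n+2(1/R-1))$, which is bounded there and tends to $1$ in probability. By \eqref{eq:cap}, the range $r/2<R\le r$ with $r\le1/2$ contributes at most
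$$
(r+2/n)^{n-1}\,\min\{1/q,\ 1+2/(nr)\}^k.
$$
This is at most $(2/3)^{n-1}3^k$ if $r\ge1/n$, and at most $(3/n)^{n-1}q^{-k}=(3/4)^{n-1}$ if $r<1/n$. The interval $(q/n,1/2]$ is covered by $O(n\log n)$ such ranges. The range $R\le q/n$ contributes at most $(q/n)^{n-1}q^{-N}=4^{-(n-1)}$.

By \eqref{eq:second}, with high probability some $x$ satisfies $U_jx\in B'$ for all $j\le N$. Then
$$
k(m-\log\Theta_{n,k})\ge(1-1/n)\log(n/4)-2kn^{-1/3}\ge\log n-2.
$$

\emph{Upper bound.} Set $\Lambda:=\log\log n$, $\eta:=(\log n)^{-3}$ and $T:=n\log n+4n\Lambda$. The letter $I$ denotes $k$-element subsets of $\{1,\ldots,N\}$, of which there are at most $4^n$. We show that each of the following statements fails with probability at most $e^{-2n}$.
\begin{enumerate}
\item[(a)] For all $x\in S_n$ and all $I$, \ $\sum_{j\in I}F_\eta(U_jx)\ge knm-Cn(\Lambda+\sqrt{k\Lambda})$.
\item[(b)] For every $x\in S_n$ there is an $I$ with $\sum_{j\in I}D_\eta(U_jx)<T$.
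\end{enumerate}
Together they give the upper bound, since $F=F_\eta-D_\eta$ and a maximum dominates an average.

For (a), note that $F_\eta$ is $(\sqrt n/\eta)$-Lipschitz. Passing to an $(\eta/k)\sqrt n$-net, which has at most $e^{6n\Lambda}$ points, changes the sum by at most $n$. Let $\lambda:=\min\{1/2,\sqrt{\Lambda/k}\}$. For fixed $x$ and $I$, the inequality $F_\eta\ge F$ and \eqref{eq:mgfF} give
$$
\Pro\Big(\sum_{j\in I}F_\eta(U_jx)\le knm-C_1n\Lambda/\lambda\Big)\le C^ke^{C\lambda^2kn-C_1n\Lambda}\le e^{-(C_1-C)n\Lambda}.
$$
A union bound with a large constant $C_1$ proves (a).

For (b), we show that a single violating point forces a set of almost violating points whose volume is much larger than its mean. For integers $0\le\ell\le2T$, let $W_\ell$ be the set of $x'\in S_n$ for which there is an $I$ with
$$
\min_i|(U_jx')_i|\le2e^{-\ell}\ \text{ for all }j\le N,\ j\notin I,\qquad\text{and}\qquad\sum_{j\in I}D_\eta(U_jx')\ge T-n.
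$$
The first condition involves $n-1$ indices and holds for each with probability at most $Cne^{-\ell}$. By \eqref{eq:mgfD} with $\lambda=1-1/\log n$, and since $k\eta\log n\le1$, the second has probability at most $C^ne^{-T}$. By independence,
\begin{equation}\label{eq:EW}
\E\sigma(W_\ell)\le C^n(ne^{-\ell})^{n-1}e^{-T}.
\end{equation}

Suppose that $x$ violates (b). Let $I$ consist of $k$ indices $j$ for which $\min_i|(U_jx)_i|$ is largest, and let $d$ be the least of these $k$ minima. Put $\delta:=\max\{d,\eta e^{-T}\}\le1$ and choose $\ell$ with $e^{-\ell-1}<\delta\le e^{-\ell}$. Consider any $x'\in S_n$ with
$$
|(U_jx')_i|\le|(U_jx)_i|+\delta/k\qquad\text{for all }i\le n,\ j\le N.
$$
For $j\notin I$, the vector $U_jx'$ has a coordinate of modulus at most $2\delta$. If $\delta=d$, each of the $kn$ coordinates with $j\in I$ grows in modulus by a factor of at most $1+1/k$, so $\sum_{j\in I}D_\eta(U_jx')\ge T-n$. If $\delta>d$, one of these coordinates has modulus at most $2\eta e^{-T}$, and the same inequality holds. Thus $x'\in W_\ell$, and Lemma \ref{lem:perturb} gives
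$$
\sigma(W_\ell)\ge\big(e^{-\ell-1}(\log n)^{-3}\big)^{n-1}.
$$
By \eqref{eq:EW} and Markov's inequality, this has probability at most $C^nn^n(\log n)^{3n}e^{-T}=(C/\log n)^n$. Summing over $\ell$ proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For part i), let $\Delta:=m-\log\theta$. Then $N_{n,2}(\theta)\le n-1+k$ if and only if $m-\log\Theta_{n,k}<\Delta$. By Theorem \ref{thm:const}, with high probability this fails for $k=\lfloor(\log n-2)/\Delta\rfloor$ and holds for $k=\lceil\Delta^{-1}\log n+C\sqrt{\log n\log\log n}\rceil$, provided $C$ is large.

For part ii), note that $\beta=2\min\{G,1\}$, and fix $\eps\in(0,1)$.

\emph{Lower bound.} Let $N:=\lfloor(1-\eps)n\log n/(\beta P_n)\rfloor$. We apply \eqref{eq:second} to the complement $A^c$. Since $\sigma_\phi(A^c)=1-2P_n+\sigma_\phi(A)$,
$$
\frac{\sigma_\phi(A^c)^N}{\sigma(A^c)^{2N}}\le\exp\Big(\frac{N\sigma_\phi(A)}{(1-P_n)^2}\Big).
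$$
Let $r:=n^{-(1-\eps/2)/\beta}$. By Lemma \ref{lem:far}, the right-hand side is $1+o(1)$ uniformly for $\sin\phi\ge r$. By \eqref{eq:cap} and $\sigma_\phi(A)\le P_n$, the event $\{\sin\Phi<r\}$ contributes at most
$$
r^{n-1}\exp\big((1-\eps+o(1))\beta^{-1}n\log n\big)=o(1)
$$
to the expectation. Hence $N_{n,2}(\theta)>N$ with high probability.

\emph{Upper bound.} Let $N:=\lceil(1+\eps)n\log n/(\beta P_n)\rceil$ and $\nu:=NP_n$. Choose $b\in(1,\beta)$ and $\alpha\in(0,1)$ with
$$
(1-\alpha+\alpha\log\alpha)(1+\eps)/\beta>1/b.
$$
Take a net $\mathcal N_1\subset S_n$ of angular mesh $n^{-1/b}$ with at most $(6n^{1/b})^n$ points, and a $(1/n)$-net $\mathcal N_2\subset S_n$ with at most $n^{2n}$ points.

For $x\in\mathcal N_1$, the number of $j\le N$ with $U_jx\in A$ is binomial with mean $\nu$. It is at most $\alpha\nu$ with probability at most $e^{-\nu(1-\alpha+\alpha\log\alpha)}$. So with high probability it exceeds $\alpha\nu$ for all $x\in\mathcal N_1$.

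To each $x'\in\mathcal N_2$ assign a nearest $x\in\mathcal N_1$. By Lemma \ref{lem:near}, the number of $j\le N$ with $U_jx\in A$ and $U_jx'\notin A^-$ is binomial with mean at most $\delta_n\nu$, where $\delta_n\to0$. The probability that it reaches $\alpha\nu$ for some $x'$ is at most $n^{2n}(e\delta_n/\alpha)^{\alpha\nu}=o(1)$.

Thus, with high probability, every $x'\in\mathcal N_2$ has an index $j\le N$ with $U_jx'\in A^-$. By the definition of $A^-$, the sets $U_j^{-1}A$, $j\le N$, then cover $S_n$, which means $N_{n,2}(\theta)\le N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:p}]
Fix a small $\eps>0$. Call an index $j$ \emph{bad} for $x\in S_n$ if $\cR_p(U_jx)\le\theta$.

\emph{Upper bounds.} We count bad indices $j\le N:=n+\lfloor n/(\log n)^2\rfloor$. If every $x$ has at most $N'<N$ of them, then $N_{n,p}(\theta)\le N'+1$. Each of the following holds with high probability, simultaneously for all $x\in S_n$.
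\begin{enumerate}
\item[(A)] For fixed $\Delta>0$, at most $n+(1+\eps)\Delta^{-1}\log n$ indices satisfy $F(U_jx)\le n(m-\Delta)$.
\item[(B)] For a given $(L/\sqrt n)$-Lipschitz function $f$ with $1\le L\le(\log n)^p$, at most $CL^2\log(2L)$ indices satisfy $f(U_jx)>\E f(Y)+\eps$.
\item[(C)] The squares of all coordinates $(U_jx)_i$, $i\le n$, $j\le N$, of modulus greater than $\log n$ sum to at most $(1+\eps)n$.
\end{enumerate}

For (A), apply the upper bound of Theorem \ref{thm:const} with $k=\lceil(1+\eps)\Delta^{-1}\log n\rceil$ to every choice of $n-1+k$ matrices. There are at most $N^{N-n}=e^{o(n)}$ choices, and each fails with probability at most $e^{-n}$.

For (B), L\'evy's concentration inequality gives $\Pro(f(Y)>\E f(Y)+\eps/2)\le e^{-cn/L^2}$. Using a net of $(6L/\eps)^n$ points, the probability that some $x$ has $l$ exceptional indices is at most $(6L/\eps)^n(Ne^{-cn/L^2})^l$. This tends to $0$ for $l\ge CL^2\log(2L)$.

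For (C), stack $U_1,\ldots,U_N$ into one matrix and let $l:=\lceil4n/(\log n)^2\rceil$. It suffices to show that all submatrices with $l$ rows have squared operator norm at most $1+\eps$, since then fewer than $l$ coordinates exceed $\log n$ in modulus. For a fixed unit vector $(a_1,\ldots,a_N)\in(\R^n)^N$, the sum $\sum_jU_j^{\top}a_j$ is distributed as $\sum_j|a_j|X^{(j)}/|X^{(j)}|$ with independent standard Gaussian vectors $X^{(j)}$. Multiplied by $\E|X|$, this is the conditional expectation of the standard Gaussian vector $\sum_j|a_j|X^{(j)}$ given the directions of the $X^{(j)}$. Jensen's inequality and the Gaussian concentration bound $\E e^{\lambda|X|}\le e^{\lambda\E|X|+\lambda^2/2}$ therefore give
$$
\Pro\Big(\Big|\sum_jU_j^\top a_j\Big|>1+\eps/10\Big)\le e^{-cn}.
$$
A union bound over $(\eps/10)$-nets of the unit vectors with a given support of size $l$ involves only $\binom{nN}l(30/\eps)^l=e^{o(n)}$ points, and (C) follows.

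Let $p\le2$. By (B) with $f=M_p$ and $L=1$, all but $C$ indices satisfy $M_p(U_jx)\le\mu_p+2\eps$. The bad ones among them satisfy $F(U_jx)\le n\log(\theta(\mu_p+2\eps))$. Applying (A) and letting $\eps\to0$ gives the upper bound in i).

Let $p>2$. We use (A) with $\Delta=\eps$, and (B) with $f(y)=\frac1n\sum_i\min\{|y_i|,\log n\}^p$ and $L=p(\log n)^{p-1}$. For all but $n+(\log n)^C$ indices, $y=U_jx$ satisfies $F(y)>n(m-\eps)$ and $f(y)\le\mu_p^p+2\eps$. If such an index is bad, then
$$
\sum_{i:\,|y_i|>\log n}y_i^2\ge\Big(\sum_{i:\,|y_i|>\log n}|y_i|^p\Big)^{2/p}\ge n^{2/p}\big((e^{m-\eps}/\theta)^p-\mu_p^p-2\eps\big)^{2/p}.
$$
Applying (C) and letting $\eps\to0$ gives the upper bound in ii).

\emph{Lower bound for $p\le2$.} Let $k:=\lfloor\log n/(\log(\theta_p/\theta)+2\eps)\rfloor$. We showed that with high probability some $x$ has $U_jx\in B'$ for all $j\le n-1+k$, with $B'$ as in \eqref{eq:Bprime}. For these $j$,
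$$
\log\cR_p(U_jx)\le\log\theta_p-\frac{\log n-2}k-\frac1p\log(1-\eps)\le\log\theta.
$$
Hence $N_{n,p}(\theta)\ge n+k$.

\emph{Lower bound for $p>2$.} Define $a>0$ by $a^p=n((e^m/\theta)^p-\mu_p^p)$, and let $k:=\lfloor(1-\eps)n/a^2\rfloor$. We construct a vector with one large coordinate in each of $k$ bases and one zero coordinate in each of $n-3$ further bases.

Let $u_j$ be the first row of $U_j$ and $v:=u_1+\dots+u_k$. Given $u_j$, the variable $\langle v,u_j\rangle-1$ is a sum of $k-1$ independent centred subgaussian variables of scale $n^{-1/2}$. Since $k\log n=o(n)$, with high probability $\langle v,u_j\rangle=1+o(1)$ uniformly in $j\le k$. Summing over $j$ gives $|v|^2=k(1+o(1))$. Thus $e:=v/|v|$ satisfies $\langle e,u_j\rangle=(1+o(1))/\sqrt k$.

From each of the matrices $U_{k+j}$, $1\le j\le n-3$, select the row whose scalar product $t_j$ with $e$ is smallest in modulus, and write it as $t_je+\sqrt{1-t_j^2}\,w_j$. Given $e$, rotational invariance shows that all $t_j$ and $w_j$ are independent, that $t_j$ is symmetric, and that $w_j$ is a uniform unit vector in $e^\perp$. Moreover $t_j^2\le1/n$ and $\E t_j^2=\E\min_iX_i^2/n\le Cn^{-3}$.

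Let $z\in e^\perp$ be the shortest solution of $\langle w_j,z\rangle=-t_j/\sqrt{1-t_j^2}$, $j\le n-3$. Then $e+z$ is orthogonal to all selected rows. The $j$-th diagonal entry of the inverse Gram matrix of $(w_j)$ is $d_j^{-2}$, where $d_j$ is the distance from $w_j$ to the span of the others. As $d_j^2$ is beta distributed with parameters $3/2$ and $(n-4)/2$, we have $\E d_j^{-2}=n-3$. By symmetry of the $t_j$, the off-diagonal entries do not contribute to $\E|z|^2$, and so
$$
\E|z|^2=\sum_j\E\frac{t_j^2}{1-t_j^2}\;\E d_j^{-2}\le\frac Cn.
$$

Let $x:=\sqrt n\,(e+z)/|e+z|$. The indices $k+1,\ldots,k+n-3$ are bad for $x$. Since $k=o(n)$, with high probability
$$
(U_jx)_1=(1+o(1))\sqrt{n/k}=(1+o(1))(1-\eps)^{-1/2}a=o(\sqrt n)
$$
uniformly in $j\le k$. The vector $x$ depends on $U_1,\ldots,U_k$ only through their first rows. Given these rows and $x$, each $U_jx$, $j\le k$, is therefore distributed as $Y$ conditioned on its first coordinate. By Lemma \ref{lem:cond}, used with a sufficiently small constant in place of $\eps$, with high probability all $j\le k$ satisfy
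$$
F(U_jx)\le n(m+o(1))\qquad\text{and}\qquad M_p(U_jx)^p\ge(e^m/\theta)^p+c.
$$
So these indices are bad as well, and $N_{n,p}(\theta)>n-3+k$. Letting $\eps\to0$ completes the proof.
\end{proof}

\end{document}
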